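# How Well Can the Shared Hyperplane Be Learned? Minimax Rates for Joint Model and Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint model and feature learning writes each of $T$ task predictors as a shared hyperplane plus an offset in a learned feature space. With $m$ samples per task, its generalization bound suggests that the hyperplane is learned at the rate $(mT)^{-1/2}$. We ask how accurately this hyperplane can be estimated. For convex Lipschitz losses, the minimax root mean squared error has order $(mT)^{-1/4}$ when $T\le m$, order $(m\log T)^{-1/2}$ when $m^{2+\varepsilon}\le T\le e^m$, and order $1/m$ when $T\ge e^m$. The constants do not depend on the dimension, and no smoothness or parametric model is assumed. In the remaining range our bounds differ by at most a factor of order $\sqrt{\log m}$. The empirical minimizer cannot beat $m^{-1/2}$ with any number of tasks. If feature learning is removed from the objective, no estimator can beat $m^{-1/2}$ in high dimension.

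## I. Introduction

A single task with few samples says little about its own predictor. Multi-task learning compensates by estimating something that many tasks have in common, either a parameter vector [2] or a set of features [3]. Li, Tian, Liu and Tao [1] combine the two. Their predictors scatter around a central hyperplane, and the offsets use a few learned features.

The generalization bound in [1] has a term of order $m^{-1/2}$ for the offsets and a term of order $(mT)^{-1/2}$ for the hyperplane. Remark 1 of that paper reads the second term as the rate at which the hyperplane is learned. A uniform deviation bound does not establish this. The best hyperplane depends on the best offsets, and each offset is seen through only $m$ samples. How much, then, do additional tasks help in locating the hyperplane?

We show that there are three regimes. With few tasks, the flat faces of the trace norm slow the rate to $(mT)^{-1/4}$. With many tasks, the effective sample size is $m\log T$. It stops growing when it reaches $m^2$. The improvement over $m$ is out of reach of empirical minimization, but a new estimator attains it in every dimension. This depends on feature learning: the trace constraint on the learned features is what removes the dimension from the bound.

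Section II reviews earlier work. Section III defines the target and the estimator. Section IV states the bounds, and Section V concludes. The proofs are in the appendices.

## II. Related work

Theory for regularized multi-task learning mostly concerns prediction or subspace recovery. Maurer and Pontil bounded the excess risk under a trace norm constraint [4]. Chen et al. studied minimax rates for tasks near a common model [5]. Boursier et al. analysed trace norm regression with few samples per task [6], and Cai et al. obtained sharp rates for estimating a shared subspace [7]. These works do not determine how well the minimizer of the joint objective can be estimated.

The difficulty is an incidental parameter problem in the sense of Neyman and Scott [8]. Classical corrections, such as those of Hahn and Newey [9], rely on smooth expansions. Dentcheva and Lin reduced the bias of sample-based optimization by smoothing [10].

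The closest results concern populations of coins. Tian et al. [11] and Vinayak et al. [12] estimate the distribution of $T$ coin biases from $m$ tosses each. The optimal Wasserstein error is $1/m$ for $m\lesssim\log T$ and $(m\log T)^{-1/2}$ for $\log T\lesssim m\le T^{2/9-\varepsilon}$. There, a task has one unknown scalar. We attain the same rates when a task is an arbitrary distribution over convex Lipschitz functions in any dimension. Our many-task lower bound uses the moment-matching method of [13], [14], as [12] does.

The estimator borrows several ideas. Reading a mean from a Fourier transform of phases comes from quantum gradient and mean estimation [15], [16]. Our rational approximation of the phase was suggested by [17], [18]. The passage to ordinary samples is in the spirit of the polynomial method [19] and of quasi-probability sampling [20]. Sidford and Zhang used quantum mean estimates in stochastic optimization [21]. Our inner iteration resembles the corrected local problems of [22], and its analysis uses offset symmetrization [23] and repeated truncation as in [24]. Since the gain we seek is itself logarithmic, none of these steps may lose a logarithm.

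## III. Learning the shared hyperplane

We first define the target, then give its optimality conditions, and finally describe the estimator. The parameters $\beta,\gamma>0$ are fixed. Constants $c,C,C_1>0$ depend only on them.

### A. Population objective

Let $\mathcal Z$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. Task $t$ is a distribution $P_t$ on $\mathcal Z$, with risk $R_t(v)=E_{z\sim P_t}z(v)$. We observe $m$ samples from each task, all independent. This covers the convex admissible losses of [1] with bounded inputs: take $z(v)=l(y,\langle v,x\rangle)-l(y,0)$ and rescale.

After minimization over the orthogonal feature map $U$, the objective of [1], with averaged risks, is

$$J(w_0,W)=\frac1T\sum_{t=1}^TR_t(w_0+w_t)+\frac\gamma T\|W\|_*^2+\beta\|w_0\|^2. \tag{1}$$

Here $W=[w_1,\dots,w_T]$, $\|\cdot\|_*$ is the trace norm, and $w_0=Ua_0$ is the central hyperplane in the original coordinates. All minimizers have the same component $w_0^*$, and $J-\min J\ge\beta\|w_0-w_0^*\|^2$. Our target is $w_0^*$.

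### B. Conversion to an equivalent saddle-point problem

Let $\mathcal D=\{D\succeq0:\operatorname{tr}D\le1\}$. By [3], $\|W\|_*^2$ is the minimum of $\sum_t\langle w_t,D^+w_t\rangle$ over those $D\in\mathcal D$ whose range contains that of $W$. Put

$$\theta=(w_0,D),\qquad B=(D/2\gamma)^{1/2},\qquad \Gamma(g)=\big(g,\,-gg^\top/4\gamma\big).$$

Note that $\|B\|_F^2\le1/2\gamma$ in every dimension. With $R_t^c$ the convex conjugate of $R_t$, Fenchel duality gives

$$\phi_t(\theta):=\min_u\Big\{R_t(w_0+Bu)+\tfrac12\|u\|^2\Big\}=\max_{\|g\|\le1}\big\{\langle\Gamma(g),\theta\rangle-R_t^c(g)\big\}. \tag{2}$$

Problem (1) is therefore the case $\lambda=0$ of

$$\min_{w_0,\ D\in\mathcal D}\ \frac1T\sum_t\phi_t(\theta)+\beta\|w_0\|^2+\lambda\|D\|_F^2,\qquad\lambda\ge0. \tag{3}$$

By (2), this is a convex–concave problem. It is coercive in $w_0$ and its other variables range over compact sets, so it has a saddle point. Writing $\Sigma=\frac1T\sum_tg_tg_t^\top$, the saddle point satisfies

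$$\begin{gathered}w_0=-\frac1{2\beta T}\sum_tg_t,\qquad g_t\in\partial R_t(v_t),\qquad v_t=w_0-\frac{Dg_t}{2\gamma},\\ D\in\arg\min_{D'\in\mathcal D}\ \lambda\|D'\|_F^2-\langle\Sigma,D'\rangle/4\gamma.\end{gathered} \tag{4}$$

The $v_t$ are optimal predictors. In particular, $\|w_0\|\le1/2\beta$ and $\|v_t\|\le1/2\beta+1/2\gamma$.

### C. An estimation algorithm

Averaging over many tasks removes variance but not bias. We therefore allow each task to return an answer with a large signed weight.

**Definition 1.** Fix $\alpha\ge1$. A *procedure* assigns a probability law $\Pi_P$ to each task distribution $P$. It has *cost* $Q$ if some randomized algorithm, without knowing $P$, draws $N$ samples and returns $(Y,\Omega)$ such that

$$E[\Omega f(Y)]=\int f\,d\Pi_P\ \text{ for all bounded measurable }f,\qquad|\Omega|\le e^{Q/\alpha},\qquad Ee^N\le e^{\alpha Q}.$$

Drawing one sample has cost 1. Costs add under adaptive composition, because we can use fresh samples and multiply the weights. Probabilities and expectations for a procedure refer to $\Pi_P$.

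**Lemma 1.** *Let $b$ be a known measurable map from $\mathcal Z$ to the unit ball, let $\mu=Eb(z)$, and let $0<s\le1$. For every $\alpha\ge1$, there is a procedure of cost $C/s$ whose output satisfies $E\|\hat\mu-B\mu\|^2\le Cs^2$.*

To use accurate means in a nonsmooth problem, we split each loss into an affine part and a remainder. An *anchor* assigns to every $z\in\mathcal Z$ an affine function $p_z\le z$. Its slope $b(z)$ lies in the unit ball, and its remainder is $\rho_z=z-p_z\ge0$.

**Inner procedure.** Fix a task, a point $\theta$, an integer $K\ge0$, and $\delta=1/16$. Start with tangent planes at $w_0$. For $n=1,2,4,\dots,2^K$, update the anchor as follows.

1. Obtain $\hat\mu$ from Lemma 1 for the current slope $b$, with $s=1/n$. Draw $z_1,\dots,z_{n-1}$.
2. To define the new anchor at $z$, put $z_n=z$. Let $\hat u$ minimize
$$F(u)=\frac{1+\delta}n\sum_{i=1}^n\rho_{z_i}(w_0+Bu)+\langle\hat\mu,u\rangle+\tfrac12\|u\|^2,$$
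and put $\hat v=w_0+B\hat u$.
3. Take the least-norm tuple of subgradients $c_i\in\partial z_i(\hat v)$ satisfying the optimality condition
$$\frac{1+\delta}nB\sum_i\big(c_i-b(z_i)\big)+\hat\mu+\hat u=0. \tag{5}$$
Set $p'_z(v)=z(\hat v)+\langle c_n,v-\hat v\rangle$.

The output $G$ is the slope of the last anchor at a fresh sample. Two independent runs have total cost $C_12^K$. From their outputs form

$$\hat\Gamma=\big(G_1,\,-(G_1G_2^\top+G_2G_1^\top)/8\gamma\big).$$

This has norm at most $C$ and mean $\Gamma(EG)$.

**Outer iteration.** Let $L=\min\{m,\log(T/m^2)\}/(8C_1^2)$. If $L<1$, solve (3) with empirical risks and $\lambda=(mT)^{-1/2}$, and return its hyperplane.

Otherwise choose $K$ with $\frac12\sqrt{mL}<2^K\le\sqrt{mL}$, and set $\alpha=m/(2C_12^K)$, which is at least 1. Visit $\lfloor T/2\rfloor$ distinct tasks in uniformly random order. On each, run the algorithm of Definition 1 for $\hat\Gamma$ at the current $\theta$. If it requests more than $m$ samples, stop it and set $\Omega\hat\Gamma=0$. Take a projected descent step on $\{\|w_0\|\le1/2\beta\}\times\mathcal D$ with gradient $\Omega\hat\Gamma+(2\beta w_0,0)$ and step size $e^{-2C_1^2L}/\sqrt T$. Return the average of the visited values of $w_0$.

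## IV. Theoretical analysis

**Definition 2.** The minimax risk for the shared hyperplane is

$$\mathcal E(m,T,d)=\inf_{\hat w_0}\ \sup_{P_1,\dots,P_T}E\|\hat w_0-w_0^*\|^2,$$

where the estimator may be randomized.

**Theorem 1.** *For all $d,m\ge1$ and $T\ge4$, the estimator of Section III-C satisfies*

$$E\|\hat w_0-w_0^*\|^2\le C\left(\frac1{\sqrt{mT}}+\frac1{m\log(e+T/m^2)}+\frac1{m^2}\right).$$

**Theorem 2.** *For all $d\ge3$, $m\ge1$ and $T\ge4$,*

$$\mathcal E(m,T,d)\ge c\left(\frac1{\sqrt{mT}}+\frac1{m\log T}+\frac1{m^2}\right).$$

*This holds already for the absolute loss $|y-\langle v,x\rangle|$ with $\|x\|\le1$ and bounded labels.*

Consequently, uniformly in $d\ge3$, and with constants that may also depend on a fixed $\varepsilon>0$,

$$\mathcal E(m,T,d)\asymp\begin{cases}(mT)^{-1/2},&T\le m,\\(m\log T)^{-1},&m^{2+\varepsilon}\le T\le e^m,\\m^{-2},&T\ge e^m.\end{cases}$$

For $m<T<m^{2+\varepsilon}$, the two bounds differ by a factor $O(\log m)$.

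**Remark 1.** A rate of $(mT)^{-1/2}$ for the hyperplane would mean $\mathcal E=O(1/mT)$, which Theorem 2 rules out. Even read as a rate for the squared error, it fails once $T\gg m\log^2m$. This concerns the interpretation of the deviation bound in [1] and does not contradict that bound.

The gain from many tasks needs both a new estimator and feature learning.

**Theorem 3.** *Let $T\ge1$ and $m\ge2$.*

*(a) There are tasks with absolute loss on which the minimizer of the empirical version of (1) satisfies $E\|\hat w_0-w_0^*\|^2\ge c/m$.*

*(b) Replace $\|W\|_*$ in (1) by $\|W\|_F$, which gives the model-only objective of [2]. If $d>64m$, the minimax risk for its shared hyperplane is at least $c/m$.*

**Remark 2.** The proof in [1] bounds the Frobenius norm of the offsets by their $L_{2,1}$ norm, so it gives the same bound for the two objectives. Theorems 1 and 3(b) separate them. As $T\to\infty$ in high dimension, the risk has order $1/m^2$ for the joint objective and at least $1/m$ for the model-only objective. Each is measured against its own population hyperplane. Part (b) uses losses that are maxima of many linear forms.

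Appendices A, B and C prove Theorems 1, 2 and 3, respectively.

## V. Conclusions and future work

We have determined the minimax rate for the shared hyperplane up to constants for $T\le m$ and for $T\ge m^{2+\varepsilon}$. Many tasks multiply the effective sample size by $\min\{m,\log T\}$, and feature learning makes this factor available in every dimension.

Two questions remain open. We have not closed the logarithmic gap for $m<T<m^{2+\varepsilon}$. We also make no claim about running time, since the estimator samples from a $d$-dimensional Fourier transform. An efficient estimator with the same rate would be of interest.

## Appendix A. Proof of Theorem 1

We use three standard tools.

* **Gaussian Poincaré inequality.** For standard Gaussian $g$ and Lipschitz $f$, $\operatorname{Var}f(g)\le E\|\nabla f(g)\|^2$.
* **Contraction** [25]. If $\varphi$ is $\kappa$-Lipschitz and the $\epsilon_i$ are independent fair signs, then for any functions $\ell_i$ and $H$,
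$$E\sup_w\Big[\sum_i\epsilon_i\varphi(\ell_i(w))+H(w)\Big]\le E\sup_w\Big[\kappa\sum_i\epsilon_i\ell_i(w)+H(w)\Big].$$
* **Projected gradient descent** [26]. On a closed convex set of diameter $\Delta$, with step size $\eta$ and arbitrary vectors $\Gamma_k$, every point $\theta$ of the set satisfies $\sum_k\langle\Gamma_k,\theta_k-\theta\rangle\le\Delta^2/2\eta+\frac\eta2\sum_k\|\Gamma_k\|^2$.

*Proof of Lemma 1.* By scaling, assume $\|B\|_F\le1$.

*Step 1: estimating a phase.* Let $f$ be a bounded real function on $\mathcal Z$, let $n>0$, and let $k\ge1$ be an integer. For $|\zeta|<1$ put

$$\lambda(\zeta)=\frac2n\,\frac{1-\zeta}{1+\zeta},\qquad h_\zeta=\frac{if}{1-i\lambda(\zeta)f},\qquad S(\zeta)=\exp(Eh_\zeta).$$

We have $\operatorname{Re}\lambda>0$ and $\operatorname{Re}h_\zeta=-|h_\zeta|^2\operatorname{Re}\lambda$. So $S$ is analytic and $|S|\le1$. Let $\mathcal FS=\sum_{j<k}(1-j/k)S_j$ be the Fejér sum of its Taylor coefficients. This is the average of the boundary values of $S$ against the Fejér kernel, so $|\mathcal FS|\le1$.

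Put $r=(k-1)/(k+1)$. At angle $\vartheta$, the Fejér kernel is at most $\min\{k,1/(k\sin^2\frac\vartheta2)\}$. The Poisson kernel at $r$ is at least $k/(1+k^2\sin^2\frac\vartheta2)$. The first kernel is therefore at most twice the second. Applying this to the nonnegative function $1-\operatorname{Re}(e^{-iEf}S)$ gives

$$|\mathcal FS-e^{iEf}|^2\le2\big(1-\operatorname{Re}(e^{-iEf}\mathcal FS)\big)\le4|S(r)-e^{iEf}|\le\frac{8Ef^2}{nk}. \tag{6}$$

The last step uses $|h_r-if|\le\lambda(r)f^2=2f^2/(nk)$ and the fact that $\exp$ is 1-Lipschitz on the left half-plane.

Draw a Poisson$(n)$ number of samples and put $\hat S(\zeta)=\prod_j(1+h_\zeta(z_j)/n)$. Then $E\hat S=S$. On $|\zeta|=1/2$ we have $\operatorname{Re}\lambda\ge2/(3n)$, and hence

$$|1+h_\zeta/n|^2=1+|h_\zeta|^2\big(n^{-2}-2n^{-1}\operatorname{Re}\lambda\big)\le1.$$

Cauchy's formula now gives $|\mathcal F\hat S|\le2^k$ and $E\mathcal F\hat S=\mathcal FS$.

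*Step 2: accuracy $s$ with probability $3/4$.* Let $q=\lceil150/s\rceil$. If $q\le\alpha$, the mean of $b$ over $q^2$ samples suffices by Markov's inequality, and has cost $q$. Otherwise take $n=\alpha q$ and $k=\lceil q/\alpha\rceil\le2q/\alpha$.

Let $\psi$ be the square root of the density of $N(0,25I/s^2)$. The unitary Fourier transform of $\psi(\omega)e^{i\langle\omega,\mu\rangle}$ has squared modulus equal to the density of $N(\mu,s^2I/100)$. Since $\|B\|_F\le1$, this law gives mass at least $0.99$ to $\mathcal G=\{y:\|B(y-\mu)\|\le s\}$.

Apply Step 1 to $f=\langle\omega,b\rangle$ for each $\omega$, and put $\psi_P(\omega)=\psi(\omega)\mathcal FS_\omega$. Then $\|\psi_P\|_2\le1$, and (6) gives

$$\|\psi_P-\psi e^{i\langle\cdot,\mu\rangle}\|_2^2\le200/(s^2nk)\le0.01.$$

Write a tilde for the Fourier transform. Let $\Pi_P$ be $|\tilde\psi_P|^2dy$, with the missing mass placed at $0$. By Plancherel's theorem, $\Pi_P(\mathcal G)\ge(\sqrt{0.99}-0.1)^2>3/4$.

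To bound the cost, form $\psi_1,\psi_2$ as $\psi\,\mathcal F\hat S_\omega$ from two independent Poisson samples. Let $\nu$ be $\operatorname{Re}(\tilde\psi_1\overline{\tilde\psi_2})\,dy$, plus an atom at $0$ that makes its total mass one. Then $E\nu=\Pi_P$, and the total variation norm satisfies $\|\nu\|\le1+2\cdot4^k\le9^k$. Draw $Y$ from $|\nu|/\|\nu\|$, and let $\Omega=\pm\|\nu\|$ according to the sign of $\nu$ at $Y$. The cost is at most $5q$.

*Step 3: second moment.* Repeat Step 2, and select a value $BY$ that is within $2s$ of more than half of the values, or $0$ if there is none. By Hoeffding's inequality, it is within $3s$ of $B\mu$ except with probability exponentially small in the number of repetitions.

Let $r_j=2^js$ and $j_0=\lceil\log_2(1/s)\rceil$. For $0\le j<j_0$, we thus obtain $y_j$ with $\Pr(\|y_j-B\mu\|>r_j)\le8^{-j-1}$ at cost $C(j+1)/r_j$. These costs sum to at most $C/s$. Set $\hat\mu_{j_0}=0$, and let $\hat\mu_j$ be the projection of $y_j$ onto the ball of radius $r_{j+1}$ around $\hat\mu_{j+1}$.

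Suppose that all $y_i$ with $i\ge j$ succeed. Downward induction gives $\|\hat\mu_j-B\mu\|\le r_j$, and the remaining moves total at most $2r_j$. The least such index equals $j$ with probability at most $8^{-j}$. Hence $E\|\hat\mu_0-B\mu\|^2\le9\sum_j8^{-j}r_j^2\le18s^2$. ∎

The next two lemmas control the sampling error of the remainders.

**Lemma 2.** *Let $X$ have $n$ columns of norm at most 1, let $g\sim N(0,I_n)$, and let $\delta>0$. There is $a(g)\in[-\delta,\delta]^n$ with $E\|BX(g-a)\|^2\le64\|B\|_F^2/\delta^2$.*

*Proof.* For $j\ge1$ put $\delta_j=2^{-j}\delta$, $\kappa_j=4/\delta_j$, and $M_j=X^\top(XX^\top+\kappa_j^2I)^{-1}X$. Then

$$0\preceq M_j\preceq I,\qquad(M_j^2)_{ii}\le(M_j)_{ii}\le\kappa_j^{-2},\qquad\|X(I-M_j)\|_{\rm op}\le\kappa_j/2.$$

Start from $\xi_0=g$. Let $a_j$ be $M_j\xi_{j-1}$ clipped coordinatewise to $[-\delta_j,\delta_j]$, and put $\xi_j=M_j\xi_{j-1}-a_j$. Each $\xi_j$ is an odd 1-Lipschitz function of $g$.

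We claim that $E\xi_j\xi_j^\top\preceq16^{-j}I$. Given the claim for $j-1$, Chebyshev's inequality yields

$$\Pr(\xi_{j,i}\ne0)\le16^{1-j}/(\kappa_j\delta_j)^2=16^{-j}.$$

The Jacobian of $\xi_j$ has norm at most 1, and its $i$-th row vanishes almost everywhere on $\{\xi_{j,i}=0\}$. The Poincaré inequality gives $E\langle y,\xi_j\rangle^2\le\sum_iy_i^2\Pr(\xi_{j,i}\ne0)$ for every $y$, which proves the claim.

Take $a=\sum_ja_j$. Then $g-a=\sum_j(I-M_j)\xi_{j-1}$ in $L^2$. So the $L^2$ norm of $BX(g-a)$ is at most $\|B\|_F\sum_j4^{1-j}\kappa_j/2=8\|B\|_F/\delta$. ∎

**Lemma 3.** *Let $x_1,\dots,x_n$ be i.i.d. with $\|x_i\|\le2$, let $\ell_i(w)=\langle Bx_i,w\rangle$, and let $0<\delta\le1$. Then*

$$E\sup_w\Big[\frac1n\sum_i\big(E\ell_i-\ell_i-\delta|\ell_i|\big)-\frac14\|w\|^2\Big]\le\frac{C}{\delta^2n^2}.$$

*Proof.* With $\varphi(x)=x+\frac\delta2|x|$, the $i$-th summand equals $E\varphi(\ell_i)-\varphi(\ell_i)-\frac\delta2(E|\ell_i|+|\ell_i|)$. Symmetrization with an independent sample bounds the left side by

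$$2E\sup_w\Big[\frac1n\sum_i\epsilon_i\varphi(\ell_i)-\frac\delta{2n}\sum_i|\ell_i|-\frac18\|w\|^2\Big].$$

The Lipschitz constant of $\varphi$ is at most $3/2\le2E|g_i|$. By contraction and Jensen's inequality, we may replace $\epsilon_i\varphi(\ell_i)$ by $2g_i\ell_i$.

Condition on $X=[x_1,\dots,x_n]$, and take $a\in[-\delta/4,\delta/4]^n$ from Lemma 2 applied to $X/2$. Since $2a_i\ell_i\le\frac\delta2|\ell_i|$, the bracket is at most

$$\frac2n\langle BX(g-a),w\rangle-\frac18\|w\|^2\le\frac8{n^2}\|BX(g-a)\|^2.$$

Lemma 2 and $\|B\|_F^2\le1/2\gamma$ finish the proof. ∎

**Lemma 4.** *Run the inner procedure at $\theta$ on task $t$, and let $\bar g=EG$. For all $\theta'\in\mathbb R^d\times\mathcal D$,*

$$\phi_t(\theta')\ge\phi_t(\theta)+\langle\Gamma(\bar g),\theta'-\theta\rangle-C4^{-K}.$$

*Proof.* Let $u^*$ attain the minimum in (2), and put $v^*=w_0+Bu^*$. Subdifferentiation commutes with expectation, so there is a measurable $b^*(z)\in\partial z(v^*)$ with $u^*=-BEb^*$. For the current anchor define

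$$\Delta=E\rho_z(v^*),\qquad r=BEb(z)+u^*,$$

where the expectations run over both the anchor and a fresh $z$. Primes denote these quantities after one update.

Take $z_n\sim P_t$ independent of everything else, and put $w=\hat u-u^*$. By (5),

$$F(u^*)-F(\hat u)=\frac{1+\delta}n\sum_i\big[z_i(v^*)-z_i(\hat v)-\langle c_i,v^*-\hat v\rangle\big]+\frac12\|w\|^2.$$

The least-norm tuple is equivariant under permutations of the samples. Each bracket therefore has expectation $\Delta'$, and each $c_i$ has expectation $Eb'(z)$.

To bound the same difference from above, put $x_i=b^*(z_i)-b(z_i)$, $\ell_i=\langle Bx_i,w\rangle$ and $\rho_i=\rho_{z_i}(v^*)$. Convexity and nonnegativity give $\rho_{z_i}(\hat v)\ge\max\{\rho_i+\ell_i,0\}$. Hence

$$(1+\delta)\rho_{z_i}(\hat v)\ge(1+\delta\operatorname{sign}\ell_i)(\rho_i+\ell_i)\ge(1-\delta)\rho_i+\ell_i+\delta|\ell_i|.$$

Condition on the current anchor. Let $\bar x$ be the conditional mean of $x_i$, and let $\xi=\hat\mu-B\mu$. Then $\hat\mu+u^*=\xi-B\bar x$. Using $-\langle\xi,w\rangle\le\|\xi\|^2+\frac14\|w\|^2$, we obtain

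$$F(u^*)-F(\hat u)\le\frac{2\delta}n\sum_i\rho_i+\|\xi\|^2+\Big[\langle B\bar x,w\rangle-\frac1n\sum_i(\ell_i+\delta|\ell_i|)-\frac14\|w\|^2\Big].$$

Lemmas 1 and 3 now give

$$\Delta'+\tfrac12E\|w\|^2\le2\delta\Delta+C/n^2.$$

Taking expectations in (5) gives $(1+\delta)r'=\delta r-E\xi-Ew$. Therefore

$$\tfrac16\|r'\|^2\le\tfrac12\delta^2\|r\|^2+\tfrac12E\|w\|^2+C/n^2.$$

Adding the last two inequalities shows that $\Psi=\Delta+\|r\|^2/6$ satisfies $\Psi'\le\Psi/8+C/n^2$. Initially $\Psi\le C$, so the last anchor has $\Psi\le C4^{-K}$.

Averaging the last anchor gives $R_t(v)\ge R_t(v^*)-\Delta+\langle\bar g,v-v^*\rangle$ for every $v$. Insert this in (2) at $\theta'=(w_0',D')$:

$$\begin{aligned}\phi_t(\theta')&\ge R_t(v^*)-\Delta+\langle\bar g,w_0'-v^*\rangle-\bar g^\top D'\bar g/4\gamma\\&=\phi_t(\theta)+\langle\Gamma(\bar g),\theta'-\theta\rangle-\Delta-\tfrac12\|r\|^2.\end{aligned}$$

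Since $\Delta+\frac12\|r\|^2\le3\Psi$, the lemma follows. ∎

The case of few tasks is handled by algorithmic stability [27].

**Lemma 5.** *The empirical solution of (3) with $\lambda=(mT)^{-1/2}$ satisfies $E\|\hat w_0-w_0^*\|^2\le C(1/m+1/\sqrt{mT})$.*

*Proof.* Replace one sample of task $t$. Write $\Delta$ for differences between the two saddle points and bars for their midpoints. The subgradient inequalities give $\langle\Delta g_s,\Delta v_s\rangle\ge0$ for $s\ne t$, and $\langle\Delta g_t,\Delta v_t\rangle\ge-2\|\Delta v_t\|/m$. By (4),

$$\Delta v_s=\Delta w_0-(\bar D\Delta g_s+\Delta D\,\bar g_s)/2\gamma.$$

Moreover, $D$ is the projection of $\Sigma/(8\gamma\lambda)$ onto $\mathcal D$, so $\langle\Delta D,\Delta\Sigma\rangle\ge8\gamma\lambda\|\Delta D\|_F^2$. Averaging $\langle\Delta g_s,\Delta v_s\rangle$ over $s$ yields

$$2\beta\|\Delta w_0\|^2+\frac{\|\bar D^{1/2}\Delta g_t\|^2}{2\gamma T}+2\lambda\|\Delta D\|_F^2\le\frac{2\|\Delta v_t\|}{mT}.$$

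We also have $\|\Delta v_t\|\le\|\Delta w_0\|+(\|\bar D^{1/2}\Delta g_t\|+\|\Delta D\|_F)/2\gamma$. By the Cauchy–Schwarz inequality, $\|\Delta v_t\|\le C(T+1/\lambda)/(mT)$.

Exchanging a sample with an independent copy shows that the expected gap between the true and empirical risks of $v_t$ obeys the same bound. The expected empirical minimum is at most $\min J+\lambda$. Thus $EJ-\min J\le\lambda+C(T+1/\lambda)/(mT)$, and strong convexity in $w_0$ completes the proof. ∎

*Proof of Theorem 1.* If $L<1$, then $m\le C$ or $T\le Cm^2$, and Lemma 5 suffices.

Suppose $L\ge1$. By Definition 1, $|\Omega|\le e^{2C_1^2L}\le e^{m/4}$ and $\Pr(N>m)\le e^{-m/2}$. Stopping at $m$ samples therefore changes $E[\Omega\hat\Gamma]$ by at most $Ce^{-m/4}\le C/(mL)$.

Let $(\theta^*,g_t^*)$ be a population saddle point with $\lambda=0$. Condition on the past and on the task $t$ visited at step $k$. Lemma 4 and (2) give

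$$E\langle\Omega\hat\Gamma,\theta_k-\theta^*\rangle\ge\phi_t(\theta_k)-\phi_t(\theta^*)-\frac C{mL}\ge\langle\Gamma(g_t^*),\theta_k-\theta^*\rangle-\frac C{mL}.$$

Given the past, $t$ is uniform over the unvisited tasks. These form a uniformly random subset of size at least $T/2$. Their average of $\Gamma(g_t^*)$ differs from the full average $\Gamma^*$ by at most $C/\sqrt T$ in expected norm. By (4),

$$\langle\Gamma^*+(2\beta w_{0,k},0),\theta_k-\theta^*\rangle\ge2\beta\|w_{0,k}-w_0^*\|^2.$$

The feasible set has diameter at most $C$. The gradient descent bound and Jensen's inequality give

$$E\|\hat w_0-w_0^*\|^2\le\frac C{mL}+\frac{Ce^{2C_1^2L}}{\sqrt T}.$$

By the choice of $L$, the last term is at most $Cm^{-1}(T/m^2)^{-1/4}\le C/(mL)$. This proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use the usual testing argument. Suppose two priors on the tasks give data laws within total variation distance $1/2$. Suppose also that they place $w_0^*$, with probability at least $0.9$, in two respective sets at distance $\Delta$. The test that chooses the set nearest to $\hat w_0$ has total error probability at least $1/2$. So under one prior, $\|\hat w_0-w_0^*\|\ge\Delta/2$ with probability at least $0.15$, and the minimax risk is at least $c\Delta^2$.

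Fix $\Lambda=1+1/2\beta+1/2\gamma$. An absolute loss with label $\pm\Lambda$ is affine on $\|v\|<\Lambda$. By the bound after (4) and convexity, extending it affinely to all $v$ does not change $w_0^*$. We make this replacement and omit additive constants.

### A. Few tasks

Assume that $4$ divides $T$. Otherwise give up to three tasks the input $x=0$, which amounts to dropping them and multiplying $\beta$ by a factor in $[1,2]$. Assign the four sign pairs $(\sigma_t,\tau_t)$ equally often.

Let $\eta=c/\sqrt{mT}$ and $\kappa=\sqrt{\gamma\eta/\beta}$, with $c$ so small that $\kappa\le\min\{1,\gamma/\beta\}$. Under hypothesis $j\in\{0,1\}$, a sample has one of three equally likely types:

* $x=\sigma_te_1$, with $y=\Lambda$ with probability $(3+j\eta)/4$ and $y=-\Lambda$ otherwise;
* $x=\tau_te_2/2$ and $y=\Lambda$;
* $x=(e_3-\kappa\sigma_te_1)/2$ and $y=0$.

The Kullback–Leibler divergence between the data laws is $O(mT\eta^2)$, so their total variation distance is at most $1/2$ for small $c$. The risks are

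$$R_t(v)=\tfrac16\big[-(1+j\eta)\sigma_tv_1-\tau_tv_2+|v_3-\kappa\sigma_tv_1|\big].$$

Let $s_1,s_2,s_3$ be the task averages of $\sigma_tw_{t1}$, $\tau_tw_{t2}$ and $w_{t3}$, and let $a$ be the third coordinate of $w_0$. The vectors $\sigma,\tau,\mathbf 1$ are orthogonal, so $\|W\|_*\ge\sqrt T\|s\|_1$. By Jensen's inequality,

$$J\ge\tfrac16\big[-(1+j\eta)s_1-s_2+|a+s_3-\kappa s_1|\big]+\gamma\|s\|_1^2+\beta a^2.$$

Equality holds for $w_0=ae_3$ and $w_t=\sigma_ts_1e_1+\tau_ts_2e_2+s_3e_3$.

Put $S=1/(12\gamma)$. For $j=0$, the right side is minimized at $s=(0,S,0)$, $a=0$. For $j=1$, it is minimized at $s=(S,0,0)$, $a=\kappa S$. The first-order conditions hold with the subgradients $0$ and $-\beta\kappa/\gamma$, respectively, for the absolute value in the bracket. The two hyperplanes are at squared distance $\kappa^2S^2\ge c/\sqrt{mT}$.

This proves the first term of Theorem 2. It also proves the whole theorem when $T$ is bounded, so we may now assume that $T$ is large.

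### B. Many tasks

For $|s|\le1/4$, let $Q_s$ have $x=e_1$ and labels $-\Lambda,0,\Lambda$ with probabilities $\frac12+\frac s2,\ \frac14,\ \frac14-\frac s2$. Its risk is $sv_1+\frac12(v_1)_+$. Setting the other coordinates to zero cannot increase $J$, so we may take $d=1$ and $D=1$.

Suppose task $t$ has slope $a_t$ to the left of zero and slope $a_t'$ to the right. By (4), the optimal hyperplane is the root of

$$H(w)=2\beta w+\frac1T\sum_t\operatorname{clip}(2\gamma w;[a_t,a_t']). \tag{7}$$

This function is increasing and $2(\beta+\gamma)$-Lipschitz.

Let $k=\min\{m,\lceil\log T\rceil\}$ and $h=\sqrt{k/(64m)}\le1/8$. By [14, Lemma 1] and Bernstein's lower bound for polynomial approximation of $|x|$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ whose values of $E|\xi|$ differ by at least $c/k$. Their values of $E\xi_+$ then also differ by at least $c/k$. Let $\bar a$ be the midpoint of the latter two values, and put $s_0=-\gamma h\bar a/(\beta+\gamma)$.

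Under prior $j$, draw $\xi_t\sim\nu_j$ independently and give task $t$ the law $Q_{s_0+h\xi_t}$. Then

$$H(s_0/2\gamma)=h\Big(\frac1T\sum_t(\xi_t)_+-\bar a\Big).$$

For large $T$, Chebyshev's inequality shows that, with probability at least $0.9$, this has magnitude at least $ch/k$ and a sign determined by $j$. The two priors therefore place $w_0^*$ on opposite sides of $s_0/2\gamma$, at distance at least $ch/k$ from it.

It remains to compare the data laws. The density of $Q_{s_0+h\xi}$ with respect to $Q_{s_0}$ is $1+h\xi\chi(y)$, where $E\chi=0$ and $E\chi^2\le\frac47+\frac43<2$. Expand the product over $m$ samples into orthogonal terms. Those of degree at most $k$ agree under the two priors. The squared $L^2$ distance between the two mixture densities for one task is thus at most

$$4\sum_{i>k}\binom mi(2h^2)^i\le4\sum_{i>k}(e/32)^i\le e^{-2k},$$

and it is zero if $k=m$. Summing over tasks, the total variation distance is at most $1/2$. Hence $\mathcal E\ge ch^2/k^2\ge c/(mk)$, which gives the remaining two terms. ∎

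## Appendix C. Proof of Theorem 3

*(a)* Give every task the law $Q_0$, so that $w_0^*=0$. The empirical hyperplane is the root of the function $\hat H$ obtained from (7) with the empirical slopes. We have $\hat H(0)=\frac1T\sum_t[(\hat a_t)_+-(\hat a'_t)_-]$.

The slope $\hat a_t$ is a mean of $m$ fair signs, so $E(\hat a_t)_+\ge1/\sqrt{8m}$ by Khintchine's inequality. The slope $\hat a_t'$ has mean $1/2$ and variance $3/(4m)$. Since $x_-\le(x-\frac12)^2/2$, we get $E(\hat a_t')_-\le3/(8m)$. For $m\ge2$ it follows that

$$2(\beta+\gamma)E|\hat w_0|\ge E\hat H(0)\ge0.08/\sqrt m.$$

*(b)* Let $n=64m$. The Gilbert–Varshamov construction gives a subgroup $\mathcal C\subset\{\pm1\}^n$ whose uniform law has $m$-wise independent fair coordinates, with $|\mathcal C|\le2(en/m)^m<e^{n/8}$. By Hoeffding's inequality and a union bound, some sign vector has inner product at most $n/2$ with every element of $\mathcal C$. The same then holds for every element of its coset $\mathcal C'$.

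Work in coordinates $0,\dots,n$. Put $\mu_\sigma=(0,\sigma/2n)$ and $r=\|\mu_\sigma\|=1/(2\sqrt n)$. Let $\mathcal K$ be the convex hull of

$$\{\mu_\sigma:\sigma\in\mathcal C\}\quad\text{and}\quad\{\mu_\sigma+\tfrac r4e_0:\sigma\in\mathcal C'\}.$$

A task with parameter $\sigma$ draws $j$ uniformly from $\{1,\dots,n\}$ and reveals the 1-Lipschitz loss $\max_{y\in\mathcal K}\langle y,v\rangle-\sigma_jv_j/2$. Draw the task parameters independently and uniformly, either all from $\mathcal C$ or all from $\mathcal C'$. Each task reveals at most $m$ signs, so the two data laws are identical.

The model-only objective is (3) with $D=I$ fixed and $\lambda=0$. By (2), the gradient of $\phi_t$ in $w_0$ is the projection of $2\gamma w_0$ onto $\mathcal K-\mu_\sigma$. At $w_0=0$ it is the least-norm point $g$ of that set.

If $\sigma\in\mathcal C$, then $g=0$. So $w_0^*=0$ under the first prior.

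If $\sigma\in\mathcal C'$, then $\|g\|\le r/4$. Write $g+\mu_\sigma$ as a convex combination with total weight $p$ on the second family. Then

$$(1-p)r^2/2\le\langle-g,\mu_\sigma\rangle\le r^2/4.$$

Thus $p\ge1/2$ and $\langle g,e_0\rangle\ge r/8$. The gradient of the objective is $2(\beta+\gamma)$-Lipschitz, so $\|w_0^*\|\ge r/(16(\beta+\gamma))$ under the second prior. The testing argument of Appendix B gives risk at least $cr^2\ge c/m$. ∎
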